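# Optimal Fair Selection Under Positive Reinforcement Converges, for Any Number of Groups and Any Discount Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

When admissions influence who applies next, a selection policy also determines the long-run composition of the applicant pool. Puranik, Madhow and Pedarsani modeled this as a Markov decision process. They proved that the myopic *Fair-Greedy* policy reaches a fairness target when there are two groups with identical score distributions, and they described the equilibrium of the optimal policy as intractable. We determine that equilibrium. For any number of groups, distinct score distributions and any discount factor, the optimal policy drives a large pool from every interior starting point to a single limit, given in closed form. The limit depends on each group's scores only through a quantile and a tail mean. We also prove a geometric rate that is uniform in the discount factor, compute the exact long-run cost of myopia, and extend convergence to finite random pools.

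## 1. Introduction

This paper asks where an applicant pool ends up when the institution selecting from it plans optimally for the future. Decisions that look fair in one round can have unintended effects later (Liu et al., 2018), and several works follow such effects to equilibrium when decisions change the qualifications of groups (Mouzannar et al., 2019; Zhang et al., 2020). Puranik et al. (2022) studied participation instead. In their model, a group's share of the pool grows when its share of the admissions exceeds its share of the applications.

Their main theorem shows that the Fair-Greedy (FG) policy, which maximizes the current reward, brings a large pool to the target when two groups have the same score distribution. Puranik et al. (2024) extended it to several ranked institutions, still for myopic policies, two groups and identical distributions. Both papers treat distinct distributions by simulation. To our knowledge, no convergence theorem is available for the optimal policy of this model, even with identical distributions. Forward-looking selection has been analyzed in other two-group models, concerning intergenerational mobility (Heidari & Kleinberg, 2021), mentoring (Müller-Itten & Öry, 2022) and homophily (Moisson & Tirole, 2026).

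Concavity alone does not settle the question, since optimal paths of concave discounted programs can be chaotic (Boldrin & Montrucchio, 1986). Convergence regardless of discounting requires special structure, such as that of adjustment-cost models (Scheinkman, 1978; Boldrin & Montrucchio, 1995). We show that fair selection has a structure of this kind.

To see why foresight matters, consider a college deciding who gets its last seat. A myopic college compares the groups' candidates at the cutoff. A forward-looking college knows that the seat also attracts future applicants, some of whom will score far above the cutoff. It therefore cares about each group's whole upper tail, and the two comparisons can favor different groups.

**Contributions** For a single institution, we obtain the following.

- The optimal policy converges globally to an explicit limit, for any number of groups, distinct score distributions and every discount factor $\gamma\in[0,1)$ (Theorem 2.2). Step sizes may be constant or decaying, and the limit may exclude some groups. The large-pool theorem of Puranik et al. (2022) corresponds to two identical groups and $\gamma=0$.
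- We characterize exactly when the target is reached, give a score offset that always reaches it, and compute the long-run reward lost to discounting (Corollary 2.3).
- We prove convergence with high probability for optimal policies of the finite-pool problem, with random applicant counts and integer admissions (Theorem 2.4).

Several of our tools have precedents. Theorem 2.1 identifies FG with a proximal step for a $\varphi$-divergence, in the sense of Iusem et al. (1994). The telescoping of rewards is potential-based shaping (Ng et al., 1999). Value functions serve as Lyapunov functions in the adjustment-cost literature and in Rossi et al. (2019). Our perturbation arguments follow standard ideas from stochastic approximation (Benaïm, 1999) and mean-field control (Gast et al., 2012). We prove the versions we need.

## 2. MDP formulation and the optimal policy

We use the model of Puranik et al. (2022) with $K\ge2$ groups. Let $\Delta\subset\mathbb R^K$ be the probability simplex and $\Pi$ the Euclidean projection onto it. A point of $\Delta$ is *interior* if all its coordinates are positive. Round $t$ has $N_t$ applicants, of whom $cN_t$ are admitted, where $c\in(0,1)$ is fixed and $cN_t$ is an integer.

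**Score distributions** Scores in group $i$ are independent with distribution function $F_i$. Throughout, $F_i$ is continuous with finite mean, and $F_i(x)=1-c$ has exactly one solution $q_i$. For $X\sim F_i$, put
$$m_i=\mathbb E[X\mid X\ge q_i],\qquad Q_i(p)=F_i^{-1}(1-p),\qquad H_i(p)=\int_0^pQ_i(x)\,dx.$$
Thus $q_i$ is the cutoff for the top fraction $c$ of group $i$, and $m_i=H_i(c)/c$ is the mean score of that fraction.

**Fairness-aware utility** Let $s,a\in\Delta$ be the group proportions among the applicants and among those admitted. No group can have more admissions than applicants, so $a$ lies in
$$\mathcal A(s)=\{a\in\Delta: ca^i\le s^i\text{ for all }i\}.$$
With $N$ applicants, the action set is $\mathcal A_N(s)=\{a\in\mathcal A(s):cNa\in\mathbb Z^K\}$, and the best applicants of each group are taken. The reward $R_N(s,a)$ is the expected average admitted score minus $\frac\lambda2\|a-\bar s\|^2$. Here $\lambda>0$ and $\bar s$ is an interior target. For $K=2$ the penalty is the original $\lambda(a^1-\bar s^1)^2$.

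**Applicant pool evolution** Given the past, $N_ts_t$ is multinomial with parameters $N_t$ and $\theta_t$. This is the Poisson model of Puranik et al. (2024), conditioned on the total. The mean evolves by
$$\theta_{t+1}=\Pi\big(\theta_t+\eta_t(a_t-s_t)\big).\tag{1}$$
The sequences $(N_t)$ and $(\eta_t)$ are deterministic, and throughout
$$\eta_t\in(0,1),\qquad \sum_t\eta_t=\infty,\qquad \eta_t\to\eta\in[0,1).$$

**Large pools** The earlier convergence theorems concern the limit $N_t=\infty$, which we call the *large-pool model*. In it $s_t=\theta_t$, the projection in (1) is inactive, the action set is $\mathcal A(s)$, and the reward is
$$R(s,a)=\frac1c\sum_is^iH_i\Big(\frac{ca^i}{s^i}\Big)-\frac\lambda2\|a-\bar s\|^2.$$
Terms with $s^i=0$ are zero.

**Optimal policy** Fix $\gamma\in[0,1)$. The institution knows $\theta_t$, which is determined by $\theta_0$ and the history, and observes $s_t$. The value functions are the unique uniformly bounded solution of
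$$V_t(\theta)=\mathbb E_s\max_{a\in\mathcal A_{N_t}(s)}\Big\{R_{N_t}(s,a)+\gamma V_{t+1}\big(\Pi(\theta+\eta_t(a-s))\big)\Big\}.\tag{2}$$
A policy is *optimal* if it picks a maximizer in every round. The FG policy is the case $\gamma=0$.

Our first result splits the score into a linear part and a cost for admitting groups out of proportion to the pool. All proofs are in Appendix A.

**Theorem 2.1.** *Let $\varphi_i(r)=\int_1^r(q_i-Q_i(cx))\,dx$ and $D(a,s)=\sum_is^i\varphi_i(a^i/s^i)$. For $a\in\mathcal A(s)$,*
$$R(s,a)=m\cdot s+q\cdot(a-s)-D(a,s)-\tfrac\lambda2\|a-\bar s\|^2.\tag{3}$$
*The function $D$ is continuous, jointly convex and nonnegative, and it vanishes exactly when $a=s$.*

Now define
$$\kappa=\frac{\gamma\eta}{1-\gamma+\gamma\eta},\qquad w=(1-\kappa)q+\kappa m,\qquad s_*=\Pi\Big(\bar s+\frac w\lambda\Big).\tag{4}$$

**Theorem 2.2.** *In the large-pool model the optimal policy is unique, and the following hold for every interior $s_0$.*

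*(a) Both $s_t$ and $a_t$ converge to $s_*$.*

*(b) Let $K=2$, and identify proportions with their first coordinate. Suppose that $0<s_*<1$, and that $\eta_t$ is constant or $\gamma=0$. Then the optimal policy is a time-independent map $\pi$ with $\pi(s_*)=s_*$. For every other $s\in(0,1)$, the action $\pi(s)$ lies strictly between $s$ and $s_*$.*

*(c) Suppose that $\eta_t\equiv\eta$, that $s_*$ is interior, and that each $F_i$ has a derivative $f_i>0$ at $q_i$. Put $B=\max_i c/(\lambda f_is_*^i)$. Then*
$$\|s_t-s_*\|^2+\|a_t-s_*\|^2=O(\varrho^t)\qquad\text{for every }\varrho>1-\frac{\eta}{1+B}.$$

The rate bound in (c) depends on $\gamma$ only through the location of $s_*$.

Uniqueness of the cutoffs $q_i$ cannot be dropped, even for FG with two identical groups. If the common support has a gap of length $g$ at the cutoff, moving $a$ away from $s$ loses at least $g|a-s|$ in score and saves at most $2\lambda|s-\bar s||a-s|$ in penalty. Every $s$ within $g/(2\lambda)$ of the target is then a fixed point.

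**Corollary 2.3.** *Consider the large-pool model with interior $s_0$.*

*(a) The optimal policy converges to the target $\bar s$ if and only if $w_1=\dots=w_K$. If $w_i$ is subtracted from every score in group $i$, the resulting optimal policy converges to $\bar s$ for every $\lambda>0$.*

*(b) Let $\eta_t\equiv\eta$, and let $P$ be the orthogonal projection onto vectors with zero sum. Suppose $\bar s+Pq/\lambda$ and $\bar s+Pm/\lambda$ are interior. The long-run average reward of the policy optimal for $\gamma$ falls short of the best achievable average by exactly*
$$\frac{(1-\kappa)^2}{2\lambda}\|P(m-q)\|^2.$$

The last theorem concerns policies that are optimal for the finite-pool problem (2) itself.

**Theorem 2.4.** *Fix an interior $\theta_0$, the step sizes and $\varepsilon>0$. There are $t_0$, $n_0$ and $\beta>0$ such that the following hold for all pool sizes $N_t\ge n_0$ and every optimal policy. For $T\le\infty$, let $E_T$ be the event that $\|\theta_t-s_*\|\le\varepsilon$ in all rounds $t_0\le t\le T$.*

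*(a) $\Pr(E_T)\ge1-2K\sum_{t<T}e^{-\beta N_t}$. If $N_t/\log t\to\infty$, then also $\Pr(\theta_t\to s_*)\ge1-2K\sum_{t}e^{-\beta N_t}$.*

*(b) If $\sum_t\eta_t^2<\infty$, then $\Pr(E_\infty)\ge1-\varepsilon$. If moreover $N_t\to\infty$, however slowly, then $\Pr(\theta_t\to s_*)\ge1-\varepsilon$.*

In particular, with a constant step size and a constant pool size $N$, the pool stays near $s_*$ for a number of rounds exponential in $N$, with high probability.

## 3. Evaluation on Gaussian scores

For two groups $u$ and $v$, formula (4) gives the limiting share of group $u$ as $\bar s+(w_u-w_v)/(2\lambda)$, clipped to $[0,1]$. For Gaussian scores,
$$w_i=\mu_i+\sigma_i\big[(1-\kappa)z+\kappa\,\psi(z)/c\big],$$
where $\psi$ is the standard normal density and $z$ is its upper $c$-quantile. The table evaluates this formula, without simulation, at the parameters of Puranik et al. (2022).

| Setting | $(\mu_u,\sigma_u^2)$ | $(\mu_v,\sigma_v^2)$ | $c$ | $\eta$ | FG limit | Limit for $\gamma=0.99$ |
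|---|---|---|---|---|---|---|
| Identical | $(5,1)$ | $(5,1)$ | 0.3 | 0.05 | $0.4$ | $0.4$ |
| Selective | $(4.9,1.5)$ | $(5,1)$ | 0.1 | 0.05 | $0.4+0.094/\lambda$ | $0.4+0.138/\lambda$ |
| Law school | $(-1.46,2.73)$ | $(0.79,3.16)$ | 0.3 | 0.025 | $0.5-1.158/\lambda$ | $0.5-1.186/\lambda$ |
| German credit | $(0.32,1.93)$ | $(0.85,2.06)$ | 0.3 | 0.025 | $0.5-0.277/\lambda$ | $0.5-0.287/\lambda$ |

Table 1: Limiting share of group $u$ before clipping. The constant term is the target, and coefficients are rounded.

**Comparison with earlier simulations:** The table accounts for the overshoot that those authors observed in the selective setting, and for the larger $\lambda$ needed on the law school data. It also shows that, in the law school setting, FG drives the share of group $u$ to zero when $\lambda\le2.31$.

**Foresight can reverse the outcome:** Lower $\mu_u$ to $4.65$ in the selective setting. The two limits become $0.4-0.031/\lambda$ and $0.4+0.013/\lambda$, on opposite sides of the target. For $\lambda\le0.02$, FG eliminates group $u$ from the pool, while the policy optimal for $\gamma=0.99$ eliminates group $v$.

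## 4. Conclusion

Under positive reinforcement, optimal fair selection leads every large pool that contains all groups to the same composition. The gap between this composition and the target is set by a weighted average of each group's cutoff and tail mean, with more weight on the tail mean as the institution becomes more patient. Our analysis uses a single decision-maker and the linear feedback in (1). Competing forward-looking institutions and nonlinear feedback are not covered.

## References

Benaïm, M. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.

Boldrin, M. and Montrucchio, L. On the indeterminacy of capital accumulation paths. *Journal of Economic Theory*, 1986.

Boldrin, M. and Montrucchio, L. Acyclicity and dynamic stability: Generalizations and applications. *Journal of Economic Theory*, 1995.

Gast, N., Gaujal, B., and Le Boudec, J.-Y. Mean field for Markov decision processes: From discrete to continuous optimization. *IEEE Transactions on Automatic Control*, 2012.

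Heidari, H. and Kleinberg, J. Allocating opportunities in a dynamic model of intergenerational mobility. In *FAccT*, 2021.

Iusem, A. N., Svaiter, B. F., and Teboulle, M. Entropy-like proximal methods in convex programming. *Mathematics of Operations Research*, 1994.

Liu, L. T., Dean, S., Rolf, E., Simchowitz, M., and Hardt, M. Delayed impact of fair machine learning. In *ICML*, 2018.

Moisson, P.-H. and Tirole, J. Managing diversity to attract talent. Working paper, Toulouse School of Economics, 2026.

Mouzannar, H., Ohannessian, M. I., and Srebro, N. From fair decision making to social equality. In *Conference on Fairness, Accountability, and Transparency*, 2019.

Müller-Itten, M. and Öry, A. Mentoring and the dynamics of affirmative action. *American Economic Journal: Economic Policy*, 2022.

Ng, A. Y., Harada, D., and Russell, S. Policy invariance under reward transformations: Theory and application to reward shaping. In *ICML*, 1999.

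Puranik, B., Madhow, U., and Pedarsani, R. Dynamic positive reinforcement for long-term fairness. In *ICML Workshop on Responsible Decision Making in Dynamic Environments*, 2022.

Puranik, B., Guldogan, O., Madhow, U., and Pedarsani, R. Long-term fairness in sequential multi-agent selection with positive reinforcement. *IEEE Journal on Selected Areas in Information Theory*, 2024. arXiv:2407.07350.

Rossi, R., Savaré, G., Segatti, A., and Stefanelli, U. Weighted energy-dissipation principle for gradient flows in metric spaces. *Journal de Mathématiques Pures et Appliquées*, 2019.

Scheinkman, J. A. Stability of separable Hamiltonians and investment theory. *Review of Economic Studies*, 1978.

Zhang, X., Tu, R., Liu, Y., Liu, M., Kjellstrom, H., Zhang, K., and Zhang, C. How do fair decisions fare in long-term qualification? In *NeurIPS*, 2020.

## A. Proofs

We first prove the two large-pool theorems. Two technical lemmas follow the main proof, and the corollary and the finite-pool theorem come last.

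**Theorem A.1** (Theorem 2.1). *Identity (3) holds, and $D$ is continuous, jointly convex, nonnegative and zero exactly when $a=s$.*

*Proof.* Integration gives $H_i(cr)/c=m_i+q_i(r-1)-\varphi_i(r)$ for $0\le r\le1/c$. Put $r=a^i/s^i$, multiply by $s^i$ and sum to obtain (3).

By our assumptions, $Q_i$ is integrable, strictly decreasing and continuous at $c$, with $Q_i(c)=q_i$. So $\varphi_i$ is continuous and convex on $[0,1/c]$, vanishes at $1$, and is positive elsewhere. Its one-sided derivatives tend to $0$ as $r\to1$.

The perspective $D_i(x,y)=y\varphi_i(x/y)$, with $D_i(0,0)=0$, is therefore continuous, convex and positively homogeneous on the cone $\{0\le cx\le y\}$. It vanishes exactly when $x=y$. The claims follow because $D(a,s)=\sum_iD_i(a^i,s^i)$. □

We record two further properties of $D_i$.

- **(D1)** For $h\ge0$, $D_i(x+h,y+h)\le D_i(x,y)$. Indeed, a convex, positively homogeneous function is subadditive, and $D_i(h,h)=0$.
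- **(D2)** For any $y_0>0$ and $g>0$, the function $D_i$ is $g$-Lipschitz in each variable near $(y_0,y_0)$. Indeed, its one-sided partial derivatives are $\varphi_i'(r)$ and $\varphi_i(r)-r\varphi_i'(r)$ at $r=x/y$, and both tend to $0$ as $r\to1$.

**Theorem A.2** (Theorem 2.2). *The large-pool optimal policy is unique and, from every interior $s_0$, satisfies $s_t,a_t\to s_*$. Under their additional hypotheses, the ordering in (b) and the rate in (c) also hold.*

*Proof.* Steps 1 and 2 apply to any step sizes in $[0,1]$, apart from the assertion that $\kappa_t\to\kappa$.

**Step 1: regularity.** The set $\mathcal A(s)$ contains $s$ and is Lipschitz in $s$ for the Hausdorff distance. To see this, take $a\in\mathcal A(\theta)$ and lower each $a^i$ to $\min(a^i,s^i/c)$. This removes mass at most $\|s-\theta\|_1/c$. The mass can be put back below the caps $s^i/c$, because they sum to $1/c>1$.

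By Theorem A.1, $R$ is continuous and jointly concave on the compact convex set of feasible pairs. The dynamics are linear. Hence the finite-horizon value functions are continuous and concave, and so are their uniform limits $V_t$. The objective in (2) is $\lambda$-strongly concave in $a$. Its maximizer $\pi_t(s)$ is thus unique, and it is continuous in $s$ by the maximum theorem.

**Step 2: an equivalent cost.** Put
$$\rho_t=\sum_{k\ge0}\gamma^k\prod_{l=0}^{k-1}(1-\eta_{t+l}),\qquad\kappa_t=\gamma\eta_t\rho_{t+1},\qquad b=m-q.$$
Then $\rho_t=1+\gamma(1-\eta_t)\rho_{t+1}$. Along any trajectory $s_{t+1}=(1-\eta_t)s_t+\eta_ta_t$, this gives
$$b\cdot s_t=\kappa_t\,b\cdot a_t+\big(\rho_t\,b\cdot s_t-\gamma\rho_{t+1}\,b\cdot s_{t+1}\big).$$
Substitute this into (3), where $m\cdot s+q\cdot(a-s)=b\cdot s+q\cdot a$. The bracket telescopes in the discounted sum. Maximizing the reward from round $t$ onward is therefore equivalent to minimizing
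$$\sum_{k\ge t}\gamma^{k-t}\big[\Psi_k(a_k)+D(a_k,s_k)\big],\qquad\Psi_k(a)=\tfrac\lambda2\|a-\bar s\|^2-(q+\kappa_kb)\cdot a+C_k,\tag{5}$$
where $C_k$ is chosen so that $\min_\Delta\Psi_k=0$.

Since $\eta_t\to\eta$, dominated convergence gives $\kappa_t\to\kappa$. Define $\Psi$ like $\Psi_k$, with $\kappa$ in place of $\kappa_k$. Up to a constant, $\Psi(a)=\frac\lambda2\|a-\bar s-w/\lambda\|^2$, so its unique minimizer on $\Delta$ is $s_*$. If $s_*$ is interior, then $\Psi(a)=\frac\lambda2\|a-s_*\|^2$ on $\Delta$.

**Step 3: a Lyapunov function.** Call the large-pool problem with constant step $\eta$, possibly zero, the *limit problem*. Let $\pi$ be its optimal policy and $J$ its minimal cost (5). Then $J$ is an affine function minus the value function, so it is continuous and convex. It is also nonnegative, and
$$J(s)=\min_{a\in\mathcal A(s)}\big\{\Psi(a)+D(a,s)+\gamma J(s+\eta(a-s))\big\}.\tag{6}$$
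The objective in (6) is $\lambda$-strongly convex. Comparing its minimum with its value at $a=s$ gives
$$(1-\gamma)J(s)+\tfrac\lambda2\|\pi(s)-s\|^2\le\Psi(s).\tag{7}$$
In particular $J(s_*)=0$ and $\pi(s_*)=s_*$. Conversely, $J(s)=0$ forces $\pi(s)=s_*$ and $D(s_*,s)=0$ in (6), so $s=s_*$.

Write $\Gamma(s)=D(\pi(s),s)$, $a=\pi(s)$ and $s'=s+\eta(a-s)$. Applying (7) at the point $a$, and using convexity of $J$, we have
$$J(s)\ge(1-\gamma)J(a)+\Gamma(s)+\gamma J(s'),\qquad\eta J(a)\ge J(s')-(1-\eta)J(s).\tag{8}$$
Multiply the first inequality by $\eta$ and insert the second:
$$(1-\gamma+\gamma\eta)\big(J(s)-J(s')\big)\ge\eta\,\Gamma(s).$$
Since $0<1-\gamma+\gamma\eta\le1$, it follows that
$$J(s')\le J(s)-\eta\,\Gamma(s).\tag{9}$$
If $\eta=0$, then $\pi(s)$ minimizes $\Psi+D(\cdot,s)$, and we use instead
$$\Psi(\pi(s))\le\Psi(s)-\Gamma(s).\tag{10}$$
Set $W=J$ if $\eta>0$, and $W=\Psi$ if $\eta=0$. In both cases $W$ is continuous, nonnegative and zero only at $s_*$.

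**Step 4: there are finitely many fixed points.** Let $Z=\{s:\pi(s)=s\}$, which is the zero set of the continuous function $\Gamma$. For $z\in Z$, equation (6) gives $J(z)=\Psi(z)/(1-\gamma)$.

Take $x\in\Delta$ with support contained in that of $z$. For small $\tau>0$, the action $z+\tau(x-z)$ is feasible at $z$, and its $D$-cost is $o(\tau)$ by (D2). By (6) and (7),
$$\frac{\Psi(z)}{1-\gamma}\le\Psi(z+\tau(x-z))+\frac{\gamma}{1-\gamma}\Psi(z+\eta\tau(x-z))+o(\tau).$$
Hence $\nabla\Psi(z)\cdot(x-z)\ge0$. So $z$ is the unique minimizer of $\Psi$ on the face of $\Delta$ given by its support. There are finitely many faces, so $Z$ is finite.

**Step 5: the limit is $s_*$.** We now use Lemmas A.3 and A.4 below, whose proofs rely only on Steps 1–4. Lemma A.4 shows that $a_t-\pi(s_t)\to0$. Lemma A.3(iii) then shows that $s_t\to z$ for some $z\in Z$, and hence $a_t\to z$.

Suppose $z\ne s_*$. Then $z$ minimizes $\Psi$ on its face but not on $\Delta$. So there are groups $i,j$ with $z^i=0<z^j$ and
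$$\partial_j\Psi(z)-\partial_i\Psi(z)=3g>0.$$
Let $v=e_i-e_j$. By (D2), there is an open interval $I\ni z^j$ such that $I\times I$ lies in the cone $\{0\le cx\le y\}$ and $D_j$ is $(g/2)$-Lipschitz in each variable on $I\times I$. Since $s_k,a_k\to z$ and $\kappa_k\to\kappa$, there are $T$ and $x_0>0$ such that, for $k\ge T$ and $0\le x\le x_0$,
$$a_k^j-x\in I,\qquad s_k^j-x\in I,\qquad\Psi_k(a_k+xv)\le\Psi_k(a_k)-2gx.$$

We claim that $a_t^i\ge s_t^i$ for all $t\ge T$. If this fails at $t$, put $x=\min(x_0,s_t^i-a_t^i)>0$. Replace $a_t$ by $a_t+xv$, and replace $a_k$ by $a_k+\eta_txv$ for every $k>t$. Each later state $s_k$ then becomes $s_k+\eta_txv$.

The new trajectory is feasible. For group $j$ this follows from the choice of $I$. For group $i$ it follows from $a_t^i+x\le s_t^i$ in round $t$, and from $c<1$ afterwards.

Now compare the costs round by round.

- The term $D_i$ does not increase. In round $t$ this is because $\varphi_i$ decreases on $[0,1]$, and afterwards it is (D1).
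- The term $D_j$ increases by at most $gx$ in round $t$, and by at most $g\eta_tx$ afterwards.
- The term $\Psi_k$ decreases by at least $2gx$ in round $t$, and by at least $2g\eta_tx$ afterwards.

So the cost (5) strictly decreases, contradicting optimality. This proves the claim.

By the claim, $s_t^i$ is nondecreasing for $t\ge T$. But $s_T^i\ge s_0^i\prod_{k<T}(1-\eta_k)>0$, which contradicts $z^i=0$. This proves (a).

**Step 6: two groups.** Under the hypotheses of (b), $\pi_t=\pi$ for all $t$. Let $0<s<s_*$; the other case is symmetric. The convex function $J$ is nonincreasing on $[0,s_*]$. Raising the action in (6) from $s$ to $s+x$ is feasible for small $x>0$. It lowers $\Psi$ by an amount of order $x$, adds $o(x)$ to $D$, and does not raise the last term. By convexity of the objective, $\pi(s)>s$.

Since $J(s)>0$ and $s_*$ is interior, (7) gives $|\pi(s)-s|<|s_*-s|$. This proves (b).

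**Step 7: the rate.** Under the hypotheses of (c), $Q_i'(c)=-1/f_i$. Therefore $\varphi_i(r)=(c/(2f_i)+o(1))(r-1)^2$ as $r\to1$.

Fix $B'>B$ and put $\delta=1/(1+B')$. For $x$ near $s_*$, the action $y=x+\delta(s_*-x)$ is feasible at $x$, and
$$\Psi(y)+D(y,x)\le\big((1-\delta)^2+B'\delta^2\big)\Psi(x)=(1-\delta)\Psi(x).$$
By convexity, the resulting state has cost $J(x+\eta\delta(s_*-x))\le(1-\eta\delta)J(x)$. So (6) gives
$$\Psi(x)\ge\nu J(x)\ \text{ near }s_*,\qquad\text{where }\nu=\frac{1-\gamma+\gamma\eta\delta}{1-\delta}.$$
By (a), this applies to $x=a_t$ for large $t$. We may then replace $1-\gamma$ by $\nu$ in the first inequality of (8). Dropping $\Gamma\ge0$ and combining as before,
$$J(s_{t+1})\le\frac{\eta+\nu(1-\eta)}{\nu+\gamma\eta}J(s_t)=(1-\eta\delta)J(s_t).$$
The equality uses $\nu-(1-\gamma)=\delta(\nu+\gamma\eta)$.

Hence $\frac\lambda2\|a_t-s_*\|^2=\Psi(a_t)\le J(s_t)=O((1-\eta\delta)^t)$. The same order holds for $\|s_t-s_*\|^2$, because
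$$\|s_{t+1}-s_*\|\le(1-\eta)\|s_t-s_*\|+\eta\|a_t-s_*\|$$
and $1-\eta<\sqrt{1-\eta\delta}$. As $B'>B$ was arbitrary, (c) follows. □

For the lemmas, consider a step $\theta^+=\Pi(\theta+h(a-s))$ with $\theta,s,a\in\Delta$ and $h\in(0,1)$. Call it *$\omega$-accurate* if $|h-\eta|$, $\|s-\theta\|$ and $\|a-\pi(\theta)\|$ are all at most $\omega$. Since $\Pi$ is nonexpansive, such a step satisfies
$$\|\theta^+-\theta\|\le h\min\{2,\ \|\pi(\theta)-\theta\|+2\omega\}.\tag{11}$$

**Lemma A.3.**

*(i) For each $\varepsilon>0$ there is $\omega>0$ such that every $\omega$-accurate step satisfies $W(\theta^+)\le W(\theta)-h(\Gamma(\theta)-\varepsilon)$.*

*(ii) For each $\ell\notin W(Z)$ there is $\omega>0$ such that no $\omega$-accurate step leaves $\{W\le\ell\}$.*

*(iii) If the steps of $(\theta_t)$ have sizes $\eta_t$ and are $\omega_t$-accurate with $\omega_t\to0$, then $\theta_t$ converges to a point of $Z$.*

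*Proof.* (i) If $\eta>0$, then $\theta^+$ is within $4\omega$ of $\theta+\eta(\pi(\theta)-\theta)$, and $h\ge\eta/2$ for small $\omega$. The claim follows from (9), uniform continuity of $J$ and boundedness of $\Gamma$.

If $\eta=0$, then $\theta^+$ is within $2h\omega$ of $\theta+h(\pi(\theta)-\theta)$. By (10) and convexity, $\Psi$ is at most $\Psi(\theta)-h\Gamma(\theta)$ at the latter point. The claim follows because $\Psi$ is Lipschitz on $\Delta$.

(ii) Otherwise there are $\omega_n$-accurate steps with $\omega_n\to0$ and $W(\theta_n)\le\ell<W(\theta_n^+)$. Pass to a subsequence with $\theta_n\to x$. Since $W$ increases on these steps, (i) gives $\Gamma(x)=0$, so $x\in Z$. By (11), $\theta_n^+\to x$ as well. Thus $W(x)=\ell$, a contradiction.

(iii) The sequence $W(\theta_t)$ converges. Otherwise we could choose $\ell$ outside the finite set $W(Z)$ and strictly between its lower and upper limits, contradicting (ii). Also $\liminf\Gamma(\theta_t)=0$, by (i), $W\ge0$ and $\sum\eta_t=\infty$. So some $z\in Z$ is a cluster point.

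Suppose $\theta_t\not\to z$. Choose $r>0$ so that $\|\theta_t-z\|>r$ infinitely often and no other point of $Z$ is within distance $r$ of $z$. By (11) and continuity of $\pi$, there is $r'\in(0,r/2)$ such that, for large $t$, $\|\theta_t-z\|<r'$ implies $\|\theta_{t+1}-z\|<r/2$.

Consider the last visit to the $r'$-ball before an exit from the $r$-ball. This yields arbitrarily late times $t<t'$ with $\|\theta_t-z\|<r/2$ and $\|\theta_{t'}-z\|>r$, such that $\theta_t,\dots,\theta_{t'-1}$ lie in $\{x:r'\le\|x-z\|\le r\}$. On this compact set $\Gamma\ge2g$ for some $g>0$. By (i) and (11),
$$W(\theta_t)-W(\theta_{t'})\ge g\sum_{k=t}^{t'-1}\eta_k\ge\frac g2\|\theta_{t'}-\theta_t\|\ge\frac{gr}4.$$
This contradicts the convergence of $W(\theta_t)$. □

**Lemma A.4.** *Fix a large-pool problem with steps $h_k\in[0,1]$ and optimal policies $\pi_k$. For each $\varepsilon>0$ there is $\omega>0$ with the following property. Take any problem with steps $h_k'\in[0,1]$ and pool sizes $N_k\le\infty$, where $|h_k'-h_k|\le\omega$ and $N_k\ge1/\omega$ for all $k$. If $\|s-\theta\|\le\omega$, each of its optimal round-$0$ actions at $(\theta,s)$ is within $\varepsilon$ of $\pi_0(\theta)$.*

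*Proof.* We compare in turn the rewards, action sets, values and maximizers.

*Rewards.* The sum of the top $l$ of $n$ scores from group $i$ is $n\int_0^{l/n}\hat Q$, where $\hat Q$ is the empirical version of $Q_i$. Its expectation differs from $nH_i(l/n)$ by at most $n\xi_n$, where
$$\xi_n=\mathbb E\int_0^1|\hat Q-Q_i|=\int_{\mathbb R}\mathbb E|\hat F(x)-F_i(x)|\,dx$$
and $\hat F$ is the empirical distribution function. The last integrand tends to $0$ and is bounded by the integrable function $2\min(F_i,1-F_i)$. So $\xi_n\to0$, and $\max_{1\le n\le N}n\xi_n/N\to0$. Hence $R_N-R\to0$ uniformly over feasible pairs.

*Action sets.* Given $a\in\mathcal A(s)$, round each $cNa^i$ up or down while keeping the sum. The caps $Ns^i$ are integers, so the result is feasible. Together with Step 1, this shows that the Hausdorff distance between $\mathcal A_N(s)$ and $\mathcal A(\theta)$ is $O(\|s-\theta\|+1/N)$.

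*Values.* Let $V_k$ and $V_k'$ be the value functions of the fixed and perturbed problems. Let $T_k'$ be the perturbed Bellman operator in (2). Let $\zeta_k(\omega)$ be the supremum of $\|T_k'V_{k+1}-V_k\|_\infty$ over the allowed perturbations.

These numbers are uniformly bounded. For each $k$, $\zeta_k(\omega)\to0$ as $\omega\to0$. This follows from the two comparisons above, uniform continuity of $R$ and $V_{k+1}$, and $\mathbb E\|s-\theta\|^2\le1/N_k$. Since $T_k'$ is a $\gamma$-contraction,
$$\|V_1'-V_1\|_\infty\le\sum_{k\ge1}\gamma^{k-1}\zeta_k(\omega)\longrightarrow0\qquad(\omega\to0).$$

*Maximizers.* If the lemma fails, compactness gives perturbations with $\omega_n\to0$, states $\theta_n,s_n\to\theta$, and optimal actions $a_n\to a\in\mathcal A(\theta)$ with $a\ne\pi_0(\theta)$. There are also feasible actions $a_n'\to\pi_0(\theta)$. Each $a_n$ is at least as good as $a_n'$ in its perturbed problem. In the limit, $a$ is at least as good as $\pi_0(\theta)$ in the fixed problem, contradicting uniqueness. □

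Apply Lemma A.4 with the limit problem as the fixed problem, and with the rounds from $t$ onward as the perturbed problem. This gives:

> **(★)** For each $\omega'>0$ there are $\omega>0$ and $t_1$ such that, under any optimal policy, round $t$ is $\omega'$-accurate whenever $t\ge t_1$, $\inf_{k\ge t}N_k\ge1/\omega$ and $\|s_t-\theta_t\|\le\omega$.

*Proof of Corollary 2.3.* (a) Since $\bar s$ is interior, $\Pi(\bar s+w/\lambda)=\bar s$ exactly when $w$ is a multiple of the all-ones vector. Subtracting $w_i$ from the scores of group $i$ lowers both $q_i$ and $m_i$ by $w_i$, so the new vector $w$ is zero.

(b) Put $s_\circ=\bar s+Pm/\lambda$ and $U(x)=R(x,x)$. By (3), $U(x)=U(s_\circ)-\frac\lambda2\|x-s_\circ\|^2$ on $\Delta$, and
$$R(s_t,a_t)=U(a_t)-D(a_t,s_t)-(m-q)\cdot(s_{t+1}-s_t)/\eta.$$
The last term telescopes, so no policy has long-run average above $U(s_\circ)$.

The policy $a_t=s_t+\delta(s_\circ-s_t)$ converges to $s_\circ$ and attains this average. It is feasible for small $\delta>0$, because its states stay on the interior segment from $s_0$ to $s_\circ$.

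By Theorem 2.2, the policy optimal for $\gamma$ has average $U(s_*)$. The hypotheses give $s_*=\bar s+Pw/\lambda$, so $s_\circ-s_*=(1-\kappa)P(m-q)/\lambda$. The formula follows. □

*Proof of Theorem 2.4.* Choose $\ell>0$ so small that $\{W\le\ell\}$ lies within distance $\varepsilon$ of $s_*$ and meets $Z$ only at $s_*$. In particular $\ell\notin W(Z)$.

**Entrance.** Let $(x_t)$ be the optimal large-pool trajectory from $\theta_0$. By Theorem 2.2, $W(x_{t_0})<\ell/4$ for all large $t_0$. Fix such a $t_0$. For each $t<t_0$, apply Lemma A.4 with $h_k=h_k'=\eta_{t+k}$. By induction on $t$ and continuity of the $\pi_t$, there is $\omega>0$ such that
$$\inf_tN_t\ge1/\omega\ \text{ and }\ \max_{t<t_0}\|s_t-\theta_t\|\le\omega\quad\Longrightarrow\quad W(\theta_{t_0})<\ell/4.\tag{12}$$
For every $\omega>0$, Hoeffding's inequality applied to each coordinate gives
$$\Pr\big(\|s_t-\theta_t\|>\omega\mid\text{past}\big)\le2Ke^{-2N_t\omega^2/K}.\tag{13}$$

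**Part (a).** Take the accuracy required by Lemma A.3(ii) at level $\ell$, and obtain $\omega$ and $t_1$ from (★). Choose a large $t_0\ge t_1$, decrease $\omega$ so that (12) holds, and take $n_0\ge1/\omega$. If $\|s_t-\theta_t\|\le\omega$ for all $t<T$, then $W(\theta_t)\le\ell$ for $t_0\le t\le T$. A union bound over (13) gives the first claim, with $\beta=2\omega^2/K$.

If $N_t/\log t\to\infty$, then (13) and the Borel–Cantelli lemma give $s_t-\theta_t\to0$ almost surely. By (★) and Lemma A.3(iii), $\theta_t$ converges almost surely to a point of $Z$. On the event just considered, with $T=\infty$, that point lies in $\{W\le\ell\}$ and so equals $s_*$.

**Part (b).** Here $\eta=0$ and $W=\Psi$, so $|W(\theta_{t+1})-W(\theta_t)|\le C\eta_t$ for a constant $C$. Fix $\ell'\in(0,\ell]$. On the compact set $S=\{\ell'/4\le W\le\ell\}$ we have $\Gamma\ge2g$ for some $g\in(0,1]$.

By Lemma A.3(i) and (★), there is $\omega>0$ such that, once $t$ and $\inf_{k\ge t}N_k$ are large enough, $\theta_t\in S$ implies
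$$W(\theta_{t+1})-W(\theta_t)\le-g\eta_t+(C+1)\eta_tI_t,\qquad I_t=\mathbf 1\{\|s_t-\theta_t\|>\omega\}.$$
Let $p_t=\mathbb E[I_t\mid\text{past}]$ and $M_t=(C+1)\sum_{k<t}\eta_k(I_k-p_k)$. The martingale $M$ is bounded in $L^2$. By (13), $(C+1)p_t\le g/2$ for large $N_t$. So, once $t$ and $\inf_{k\ge t}N_k$ exceed thresholds depending on $\ell'$,
$$\theta_t\in S\quad\Longrightarrow\quad W(\theta_{t+1})-W(\theta_t)\le-\tfrac g2\eta_t+M_{t+1}-M_t.\tag{14}$$

Suppose that $W(\theta_\tau)<\ell'/4$ and that, from time $\tau$ on, (14) holds, $C\eta_t\le\ell'/4$, and $M$ oscillates by at most $\ell'/4$. Then
$$W(\theta_t)\le3\ell'/4\qquad\text{for all }t\ge\tau.\tag{15}$$
Indeed, each excursion into $\{W\ge\ell'/4\}$ starts below level $\ell'/2$. Summing (14) shows inductively that the excursion stays in $S$ and rises by at most $\ell'/4$.

First take $\ell'=\ell$. Choose $t_0$ beyond the time threshold in (14), with $C\eta_t\le\ell/4$ for $t\ge t_0$. By Doob's inequality and $\sum\eta_t^2<\infty$, we can also make $M$ oscillate by at most $\ell/4$ after $t_0$, with probability at least $1-\varepsilon/2$. This choice is uniform over policies and pool sizes, and the same large $t_0$ can be used in (a).

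Next choose $n_0$ beyond the pool-size threshold in (14), and large enough that (12) and (13) give $W(\theta_{t_0})<\ell/4$ with probability at least $1-\varepsilon/2$. By (15), with probability at least $1-\varepsilon$ we have $W(\theta_t)\le\ell$ for all $t\ge t_0$. This event is contained in $E_\infty$.

Finally, suppose $N_t\to\infty$ and work on this event. For each $\ell'=\ell/n$, (14) holds eventually and the corresponding martingale converges almost surely. Since $\sum\eta_t=\infty$, (14) prevents the trajectory from remaining in $S$ forever. It therefore visits $\{W<\ell'/4\}$ at arbitrarily late times, and (15) gives $\limsup W(\theta_t)\le\ell'$. Thus, almost surely on this event, $W(\theta_t)\to0$ and $\theta_t\to s_*$. □
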